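# HedgeDICE: Minimax Offline Estimation of Stationary Values from a Ratio Class Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

DICE methods estimate a stationary value of a Markov chain from logged transitions by learning the ratio of the stationary distribution to the data distribution. We determine how accurately this can be done without discounting, when the only model is a class of $M$ functions, bounded by $C$, that contains the ratio. For irreducible chains with Poincaré constant $\Gamma$, the minimax error from $N$ transitions is of order

$$\min\{1,\sqrt{\Gamma C/N}\}+z\log(e/z),\qquad z=\min\{1,\Gamma C\log M/N\}.$$

The ratio itself can be estimated only to accuracy $\sqrt z$. Values are therefore easier to learn than ratios, even with no model of the value function and no critic class. Our estimator, HedgeDICE, compares groups of candidate ratios by playing two exponential-weights learners against each other. We also show that the sample complexity is quadratic in the mixing time, and that a bound on the bias span alone leads to a different rate, which we determine up to constants.

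## 1 Introduction

The long-run reward of a policy, the PageRank of a set of pages and the mean occupancy of a queue are all expectations under a stationary distribution. Often the chain cannot be simulated, and only a log of one-step transitions is available. Zhang et al. (2020) formalized this problem and proposed GenDICE, which learns a correction ratio by playing it against a critic. GenDICE needs neither a discount factor nor knowledge of how the data were collected.

Their analysis bounds the suboptimality of a training objective, and the bound includes the approximation error of the critic class. It leaves open how many transitions are needed to estimate the value. Recent work shows that a correct ratio class suffices for discounted problems (van der Laan & Kallus, 2026; van der Laan et al., 2026). Those arguments use the contraction supplied by the discount, and they proceed by bounding the error of the ratio.

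We study the undiscounted problem with an arbitrary finite ratio class. Our contributions are as follows.

- We find the minimax rates for both the value and the ratio under a Poincaré inequality. Accuracy $\epsilon$ for the value takes $\Theta\big(\Gamma C(\epsilon^{-2}+\epsilon^{-1}\log(1/\epsilon)\log M)\big)$ transitions, against $\Theta(\Gamma C\epsilon^{-2}\log M)$ for the ratio. Bounding the value error by the ratio error therefore cannot give the optimal rate.
- We show that mixing time $T$ costs a factor $T^2$ in sample size. For reversible chains the cost is at most linear.
- We show that with bias span $H$ and no mixing assumption, the minimax error is of order $H\sqrt{\Lambda C\log M/N}$, where $\Lambda$ is the logarithmic diameter of the class. Here the class size does enter the leading term.

## 2 Background

**Stationary values.** Let $P$ be a Markov kernel on a measurable space $\mathcal X$, with unique stationary distribution $\mu$. We observe $N$ independent triples $(x,R,x')$. Here $x\sim p$, $x'\sim P(x,\cdot)$, and $R\in[0,1]$ has conditional mean $r(x)$ given $x$. None of $p,P,r$ is known. The target is $\rho=\mu(r)$. In off-policy evaluation, $x$ is a state-action pair and the next action is drawn from the target policy.

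We write $\mathbb E$ for expectation under the data law, and $\mathbb E_\mu$ when $x\sim\mu$ instead. A function $f$ without an argument is evaluated at $x$. We set $f'=f(x')$ and $\nabla f=f-f'$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Ratio realizability.** The learner receives a class $\mathcal W$ of at most $M$ functions $\mathcal X\to[0,C]$. The following is assumed throughout.

**Assumption 1.** The ratio $\tau^*=d\mu/dp$ belongs to $\mathcal W$, and every $w\in\mathcal W$ vanishes $p$-almost everywhere on $\{\tau^*=0\}$.

The second condition is automatic if $\tau^*>0$, as it is for an irreducible countable chain. No numerical lower bound on $\tau^*$ is required. Stationarity gives

$$\mathbb E[\tau^*\nabla f]=0\quad\text{for all bounded }f.\tag{1}$$

**Three notions of horizon.** We consider the following conditions, with all parameters at least 1.

- **(P)** $\operatorname{Var}_\mu f\le\Gamma\,\mathbb E_\mu(\nabla f)^2$ for all bounded $f$.
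- **(M)** $\sup_x\|P^T(x,\cdot)-\mu\|_{\rm TV}\le1/4$.
- **(S)** Some $h$ with $\sup h-\inf h\le H$ solves $h-Ph=r-\rho$, and $w\le e^\Lambda v$ for all $w,v\in\mathcal W$.

Condition (P) is a spectral gap for the additive reversibilization of $P$.

**Lemma 1.** *Condition (M) implies (P) with $\Gamma=7T^2$, and with $\Gamma=4T$ if $P$ is reversible. A chain that restarts from a fixed distribution with probability $1-\gamma$ satisfies (P) with $\Gamma=1/(1-\gamma)$.*

The last case covers PageRank and discounted evaluation. Lemmas 1–3 are proved in Appendix A.

## 3 HedgeDICE

The estimator first discards candidates that are far from $\tau^*$. It then groups the rest by the value they predict and compares the groups. We split the data into three parts of size $n=\lfloor N/3\rfloor$ and write $\hat{\mathbb E}$ for the average over the second part. For a failure probability $\delta$, put

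$$a=C\log(60M^2/\delta)/n.$$

### 3.1 Building critics from pairs of candidates

For nonnegative functions $w,v$, define, with $0/0=0$,

$$\phi(w,v)=\frac{w-v}{w+v},\qquad\psi=2\phi-\phi^2,\qquad\Delta(w,v)=(w+v)\phi(w,v)^2.$$

Expanding the square gives, for every transition,

$$w\,\psi(w,v)'+v\,\psi(v,w)'=\Delta(w,v)-(w+v)(\nabla\phi(w,v))^2.\tag{2}$$

Subtract (2) from the same identity with $x'=x$, take $v=t\tau^*$, and use (1). For every $t>0$,

$$\mathbb E[w\nabla\psi(w,t\tau^*)]=\mathbb E\big[(w+t\tau^*)(\nabla\phi(w,t\tau^*))^2\big].\tag{3}$$

Thus a candidate that nearly satisfies (1) against this critic has a ratio to $\tau^*$ that rarely changes near the level $t$.

### 3.2 Discarding candidates that do not mix

For each ordered pair $(w,v)$, let $t$ be a median of the values $w(x_i)/v(x_i)$ in the first part of the data, under the weights $w(x_i)$. Take $t=1$ if all weights vanish. Set $\phi_{w,v}=\phi(w,tv)$, or $\phi_{w,v}\equiv0$ if $t=\infty$.

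The *critics* of the pair are $\psi(w,v)/8$ and $(2\phi_{w,v}-\phi_{w,v}^2)/8$. Under (S) we add $\log(w/v)/(2\Lambda)$, set to zero where both functions vanish. Call $w$ **balanced** if $|\hat{\mathbb E}w-1|\le3\sqrt a$ and

$$\hat{\mathbb E}[w\nabla f]\le\tfrac18\hat{\mathbb E}[w(\nabla f)^2]+30a$$

for every critic $f$ of every pair $(w,v)$. A balanced candidate may still put its mass where $\mu$ is very small. To exclude this, we measure how slowly the chain would mix if $w$ were correct:

$$\hat\Gamma(w)=\max_{v\in\mathcal W}\frac{\hat{\mathbb E}[w\phi_{w,v}^2]}{\hat{\mathbb E}[w(\nabla\phi_{w,v})^2]+a}.$$

**Lemma 2.** *Let $a\le1/3000$. With probability at least $1-\delta/2$, the following statements hold.*

1. *The ratio $\tau^*$ is balanced. Every balanced $w$ has $|\mathbb Ew-1|\le5\sqrt a$ and $\mathbb E_\mu(\nabla\phi(w,\tau^*))^2\le720a$.*
2. *Under (P), $\hat\Gamma(\tau^*)\le600\Gamma$. Every balanced $w$ with $\hat\Gamma(w)\le600\Gamma$ has $\mathbb E\Delta(w,\tau^*)\lesssim\Gamma a$.*
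3. *Under (S), every balanced $w$ has $\mathbb E_\mu\big(\nabla\sqrt{w/\tau^*}\big)^2\le180\Lambda a$.*

### 3.3 Comparing groups of candidates

A union bound over pairwise comparisons puts $\log M$ under a square root. We avoid this by comparing two disjoint nonempty groups $\mathcal W^+,\mathcal W^-$ as wholes.

Let $\pi^\pm$ be positive probability vectors on the groups. Write $\pi=\pi^++\pi^-$, and let $\sigma_w=\pm1$ indicate the group of $w$. Define the functions

$$m=\sum_w\pi_ww,\quad d=\sum_w\pi_w\sigma_ww,\quad\Sigma=\frac12\sum_{w,v}\pi_w\pi_v\Delta(w,v),\quad\psi_w=\sum_v\pi_v\psi(w,v).$$

For $k=1,\dots,K$, put $s_k=2^{-k}$ and write

$$(d,\ s_km+\Sigma)=\varrho_k\,(A_k,B_k),\qquad \varrho_k\ge0,\quad A_k^2+B_k^2=1.$$

Where $m=0$, take $(A_k,B_k)=(0,1)$. The function $A_k$ is a smoothed sign of the difference between the groups, and it is smoothed more where the candidates disagree more. Candidate $w$ faces the critic

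$$F_w=\sum_{k=1}^K\big[\sigma_wA_k+B_k(s_k+\psi_w)\big].$$

On a transition, let $b_w=w\nabla F_w$ and $G=\sum_w\pi_wb_w$.

A **duel** processes the third part of the data in order, with

$$\lambda=\frac1{600C2^K},\qquad\eta=\frac1{600CK}.$$

Start with scores $S_w=0$. Before each transition, set $\pi_w^\pm\propto e^{-\eta S_w}$ within each group. Then add $b_w-\lambda b_w^2$ to $S_w$. At the end, the group with the smaller value of $S^\pm=\min_{w\in\mathcal W^\pm}S_w$ wins, with ties broken arbitrarily.

**Lemma 3.** *On every transition,*

$$\tfrac12\sum_ks_km(\nabla A_k)^2\le G\le32CK.$$

*For every data sequence, with $G_t$ the value of $G$ at step $t$,*

$$S^++S^-\ge\frac12\sum_{t=1}^nG_t-1200CK\log M.\tag{4}$$

*If $\tau^*$ is in either group, then $\mathbb P(S_{\tau^*}\ge y)\le e^{-\lambda y}$ for all $y>0$.*

If the groups predict values that differ by $g$, we take $K\approx\log_2(1/g)$. Each $G_t$ then has conditional mean at least of order $g/\Gamma$. The class size costs only $CK\log M$ in (4), while the fluctuation $1/\lambda\approx C/g$ is paid for $\tau^*$ alone. These two costs give the two terms of the rate.

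### 3.4 The complete algorithm

Suppose $\Gamma a\le1$. For a sufficiently large universal constant $c_0$, set

$$\epsilon=c_0\left(\sqrt{\frac{\Gamma C\log(2/\delta)}n}+\Gamma a\log\frac e{\Gamma a}\right).\tag{5}$$

1. Retain the balanced $w$ with $\hat\Gamma(w)\le600\Gamma$ and $|\hat{\mathbb E}w-1|\le\epsilon/10$.
2. Put each retained $w$ in cell $i$ if $\hat{\mathbb E}[wR]\in[i\epsilon,(i+1)\epsilon)$.
3. For each pair of nonempty cells $i\ge j+2$, run a duel with cell $i$ as $\mathcal W^+$ and $K=\lceil\log_2(32/g)\rceil$, where $g=(i-j-1)\epsilon$.
4. Choose $w$ in a cell that lost no duel. Return $\hat\rho=\min\{1,\hat{\mathbb E}[wR]\}$, or $0$ if there is no such cell.

The running time is polynomial in $N$ and $M$.

## 4 Theoretical Analysis

**Theorem 4 (Upper bounds).** *Let $a\le1/3000$. Each statement holds with probability at least $1-\delta$.*

1. *Under (P) with $\Gamma a\le1$, HedgeDICE satisfies $|\hat\rho-\rho|\le3\epsilon$.*
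2. *Under (P), a balanced candidate $\hat\tau$ that minimizes $\hat\Gamma$ satisfies $\mathbb E|\hat\tau-\tau^*|\lesssim\sqrt{\Gamma a}$.*
3. *Under (S), a balanced candidate exists, and every balanced $w$ satisfies $|\hat{\mathbb E}[wR]-\rho|\lesssim H\sqrt{\Lambda a}$.*

The second estimator does not use $\Gamma$, and the third does not use $H$. The proof is in Appendix B.

Let $\mathfrak E_{\rm val}$ be the infimum of the errors $|\hat\rho-\rho|$ that can be guaranteed with probability $0.9$ on all instances with given parameters. The estimator may depend on $\mathcal X$, $\mathcal W$ and those parameters. Define $\mathfrak E_{\rm ratio}$ in the same way for $\mathbb E|\hat\tau-\tau^*|$, allowing $\hat\tau\notin\mathcal W$.

**Theorem 5 (Minimax rates).** *Let $C,M,H\ge2$, $N,\Lambda\ge1$, $T\ge4$ and $\Gamma\ge200$. Put*

$$z=\min\{1,\Gamma C\log M/N\},\qquad z_T=\min\{1,T^2C\log M/N\}.$$

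*(a) Under (P),*

$$\mathfrak E_{\rm val}\asymp\min\{1,\sqrt{\Gamma C/N}\}+z\log(e/z),\qquad\mathfrak E_{\rm ratio}\asymp\sqrt z.$$

*(b) Under (M), $\mathfrak E_{\rm ratio}\asymp\sqrt{z_T}$ and*

$$\min\{1,T\sqrt{C/N}\}+z_T\ \lesssim\ \mathfrak E_{\rm val}\ \lesssim\ \min\{1,T\sqrt{C/N}\}+z_T\log(e/z_T).$$

*(c) Under (S),*

$$\mathfrak E_{\rm val}\asymp\min\{1,H\sqrt{\Lambda C\log M/N}\}.$$

*All lower bounds hold for finite irreducible chains, even when $p$ and $r$ are known.*

The upper bounds follow from Theorem 4 with $\delta=0.1$ and Lemma 1. When the restrictions on $a$ fail, the claimed rates are of constant order and the estimate $0$ suffices. Appendix C proves the lower bounds.

The factor $T^2$ arises from hidden momentum. A chain can cross a path of length $T$ in $T$ steps by remembering its direction. If the direction is encoded in a large state space, isolated transitions look like those of a random walk, which needs $T^2$ steps. For reversible chains, Lemma 1 and Theorem 4 give a sample complexity linear in $T$.

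**Remark (The support condition).** The second part of Assumption 1 cannot be dropped. Take two blocks of $k^2$ states, uniform $p$, and twice the indicator of each block as the two candidates. In the recurrent block, every state jumps uniformly within the block. In the other block, a random set of $k$ states jumps uniformly into the recurrent block, and the remaining states jump uniformly into that set. The mixing time is 2. For fixed $N$, the two choices of recurrent block become indistinguishable as $k\to\infty$.

**Remark (Infinite classes).** Exact realizability can be relaxed to $\tau^*\le w\le(1+\delta/N)\tau^*$ for some $w\in\mathcal W$. Such a $w$ is the exact ratio after multiplying $p$ by $\tau^*/w$ on $\{w>0\}$ and moving the lost mass to a new transient state where all candidates vanish. This changes the data law by at most $\delta$ in total variation. Theorem 4 therefore applies, with failure probability $2\delta$, to suitable sup-norm covers of classes of log-ratios.

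## 5 Related Work

**Stationary ratio estimation.** Liu et al. (2018), Nachum et al. (2019) and Zhang et al. (2020) developed ratio estimation from the balance equation. Finite-sample analyses such as Uehara et al. (2021) require a sufficiently rich critic class. Van der Laan & Kallus (2026) remove this requirement for convex log-ratio classes through a KL contraction, and also consider an undiscounted analogue.

The closest work is van der Laan et al. (2026). They select from a finite class of discounted ratios, bounded above and below, using penalized pairwise log-ratio critics. The use of pairwise critics in Section 3.2, and the logarithmic critic in particular, follow them. Their bounds allow misspecification and dependent data. Ours address the undiscounted problem, give a faster rate for the value, and come with matching lower bounds.

**Second-order error.** Doubly robust estimators also move the complexity of the model into a second-order term, but they need an estimate of the value function (Kallus & Uehara, 2022; Mehrabi & Wager, 2024). HedgeDICE uses none.

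**Horizon dependence.** Tabular average-reward bounds are linear in the bias span at leading order (Zurek et al., 2025). Hiding structure in random subsets of a large state space is a device of Foster et al. (2022), developed through state aggregation by Jia et al. (2024). Xi & Xie (2026) hide exit rates to prove a quadratic horizon bound for discounted control with a Bellman-complete value class. We hide a *lift*, in the sense of Chen et al. (1999) and Diaconis et al. (2000).

**Testing and online learning.** Estimation by tests between sets goes back to Le Cam and Birgé (see Birgé, 2006). Bounded transforms of likelihood ratios are central to Baraud et al. (2017). Our duels use the second-order analysis of exponential weights (Cesa-Bianchi et al., 2007) and a standard betting supermartingale. The new ingredient is the family $F_w$, for which the variance across experts is dominated by $G$ on every transition.

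## 6 Conclusion

Under a spectral gap, a realizable ratio class suffices to estimate an undiscounted stationary value with a leading error that does not depend on the class size. A bounded bias span does not suffice for this, and in the worst case the mixing time enters the sample size quadratically. One logarithmic factor remains open, in the second-order term of Theorem 5(b). The results are theoretical and concern independent transitions. We have not treated trajectory data, general misspecification, or classes too large to enumerate.

---

# Appendix

## A Properties of HedgeDICE

We use the elementary inequalities

$$|\psi|\le3|\phi|,\qquad|\nabla\psi|\le4|\nabla\phi|,\qquad(\sqrt w-\sqrt v)^2\le\Delta(w,v)\le2(\sqrt w-\sqrt v)^2.$$

The last one implies

$$\Delta(w,v)\le4\Delta(w,\tau^*)+4\Delta(v,\tau^*).\tag{6}$$

### A.1 Proof of Lemma 1

Let $\Pi f=\mu(f)$. The operator $P^{2T}-\Pi=(P^T-\Pi)^2$ has norm at most $1/4$ on $L^\infty(\mu)$ and at most $2$ on $L^1(\mu)$. By Riesz–Thorin interpolation, its norm on $L^2(\mu)$ is at most $2^{-1/2}$. Along a stationary path,

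$$(2-\sqrt2)\operatorname{Var}_\mu f\le\mathbb E_\mu(f(x_0)-f(x_{2T}))^2\le4T^2\,\mathbb E_\mu(\nabla f)^2.$$

This gives $\Gamma=7T^2$. If $P$ is reversible, then $\|P-\Pi\|_2\le2^{-1/(4T)}\le1-1/(8T)$. Since $\mathbb E_\mu(\nabla f)^2=2\langle f,(I-P)f\rangle_\mu$, we may take $\Gamma=4T$. For the last claim, restart transitions alone contribute at least $(1-\gamma)\operatorname{Var}_\mu f$ to $\mathbb E_\mu(\nabla f)^2$. ∎

### A.2 Proof of Lemma 2

**Concentration.** If $|Y|\le C$, Bernstein's inequality shows that an average of $n$ copies of $Y$ differs from its mean by at most

$$\sqrt{2a\,\mathbb EY^2/C}+a,\tag{7}$$

except with probability $\delta/(30M^2)$. For $Y=wq$ with $|q|\le1$, this is at most

$$\tfrac1{50}\mathbb E[wq^2]+26a.\tag{8}$$

On the second part of the data, conditionally on the first, apply this to

$$w,\quad wR,\quad w\nabla f,\quad w(\nabla f)^2,\quad w\phi_{w,v}^2,\quad\tfrac14w(\nabla\phi_{w,v})^2,\quad(w-v)R,\quad(w-v)(1-R),$$

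for all pairs and their critics $f$. Each critic has $|\nabla f|\le1$.

For each $v$, let $t_-=\inf\{t:\mu(\tau^*/v\le t)\ge1/4\}$ and $t_+=\sup\{t:\mu(\tau^*/v\ge t)\ge1/4\}$. On the first part, apply (7) to $\tau^*$, $\tau^*\mathbf 1\{\tau^*/v<t_-\}$ and $\tau^*\mathbf 1\{\tau^*/v>t_+\}$. There are at most $15M^2$ variables in all, so the bounds hold together with probability at least $1-\delta/2$. We work on this event.

**Part 1.** For a critic $f$, write $\mathcal L=\mathbb E[w\nabla f]$ and $\mathcal E=\mathbb E[w(\nabla f)^2]$, with hats for the empirical versions. If $w=\tau^*$, then $\mathcal L=0$, and (8) gives

$$\hat{\mathcal L}\le\mathcal E/50+26a\le\hat{\mathcal E}/8+30a.$$

Together with (7), this shows that $\tau^*$ is balanced.

Let $w$ be balanced. By (8), $\mathbb Ew\in[0.9,1.1]$, and then (7) gives $|\mathbb Ew-1|\le5\sqrt a$. Also by (8), $\mathcal L\le0.15\,\mathcal E+60a$. Hence

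$$\mathcal E\le2\mathcal L\quad\Longrightarrow\quad\mathcal L\le90a.\tag{9}$$

By Assumption 1, the median of the pair $(w,\tau^*)$ is almost surely in $(0,\infty)$. Let $t$ be this median or $1$. For $f=\psi(w,t\tau^*)/8$, identity (3) and $|\nabla\psi|\le4|\nabla\phi|$ give $\mathcal E\le2\mathcal L$. Therefore

$$\mathbb E\big[(w+t\tau^*)(\nabla\phi(w,t\tau^*))^2\big]=8\mathcal L\le720a.\tag{10}$$

The case $t=1$ completes Part 1.

**Part 2.** For a pair $(\tau^*,v)$, each of the sets $\{\tau^*/v<t_-\}$ and $\{\tau^*/v>t_+\}$ has empirical weight at most $0.28$, out of a total of at least $0.97$. The median thus lies in $[t_-,t_+]$. So $\phi=\phi_{\tau^*,v}$ satisfies $\mu(\phi\ge0)\ge1/4$ and $\mu(\phi\le0)\ge1/4$. It follows that

$$\mathbb E_\mu\phi^2\le5\operatorname{Var}_\mu\phi\le5\Gamma\,\mathbb E_\mu(\nabla\phi)^2.$$

Applying (8) on both sides gives $\hat\Gamma(\tau^*)\le600\Gamma$.

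Now let $w$ be balanced with $\hat\Gamma(w)\le600\Gamma$. We may assume that $\Gamma a$ is below a small universal constant, since $\mathbb E\Delta(w,\tau^*)\le3$. Write $\phi=\phi_{w,\tau^*}=\phi(w,t\tau^*)$ and $\bar\phi=\mu(\phi)$. By (8), (10) and (P),

$$\mathbb E[w\phi^2]\lesssim\Gamma a,\qquad t\operatorname{Var}_\mu\phi\lesssim\Gamma a.$$

On $I=\{|\phi|\le1/3\}$ we have $w/2\le t\tau^*\le2w$. The first bound gives $\mathbb E[w\mathbf 1_I]\ge1/2$, so

$$\bar\phi^2/2\le2\mathbb E[w\phi^2]+4t\operatorname{Var}_\mu\phi.$$

Thus $|\bar\phi|\le1/6$, and $|\phi|\le2|\phi-\bar\phi|$ outside $I$. Splitting according to $I$,

$$\mathbb E\Delta(w,t\tau^*)\le3\mathbb E[w\phi^2]+4t\operatorname{Var}_\mu\phi\lesssim\Gamma a.$$

So $\|\sqrt w-\sqrt{t\tau^*}\|_{L^2(p)}\lesssim\sqrt{\Gamma a}$. Comparing norms and using $|\mathbb Ew-1|\le5\sqrt a$ gives $|\sqrt t-1|\lesssim\sqrt{\Gamma a}$. The triangle inequality yields $\mathbb E\Delta(w,\tau^*)\lesssim\Gamma a$.

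**Part 3.** Let $u=w/\tau^*$, set to 1 where both vanish. Put $y=\nabla\log u\in[-2\Lambda,2\Lambda]$. Stationarity gives $\mathbb E[we^{-y}]=\mathbb E_\mu u'=\mathbb Ew$. For the logarithmic critic, therefore,

$$2\Lambda\mathcal L=\mathbb E[w(y+e^{-y}-1)].$$

Since $y+e^{-y}-1\ge y^2/(2+y_+)\ge y^2/(4\Lambda)$, we have $\mathcal E\le2\mathcal L$, and (9) applies. Finally, $y+e^{-y}-1\ge(1-e^{-y/2})^2$, so $\mathbb E_\mu(\nabla\sqrt u)^2\le180\Lambda a$. ∎

### A.3 Proof of Lemma 3

**The mean bet.** Put

$$D=\frac12\sum_{w,v}\pi_w\pi_v(w+v)(\nabla\phi(w,v))^2,\qquad\omega_k^2=(\nabla A_k)^2+(\nabla B_k)^2.$$

Summing (2) over pairs gives $\sum_w\pi_ww\psi_w=\Sigma$ and $\sum_w\pi_ww\psi_w'=\Sigma-D$. Let $b_w^k$ be the contribution of scale $k$ to $b_w$. Then

$$G^k:=\sum_w\pi_wb_w^k=\varrho_k-A_k'd-B_k'(s_km+\Sigma-D)=\tfrac12\varrho_k\omega_k^2+B_k'D.\tag{11}$$

Since $\varrho_k\ge s_km+\Sigma$ and $B_k'\ge0$, the lower bound on $G$ follows. Also $|F_w|\le8K$, so $|b_w|\le16CK$ and $G\le32CK$.

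**The spread of the bets.** Expand

$$b_w^k=w(\sigma_w\nabla A_k+s_k\nabla B_k)+w\psi_w\nabla B_k+B_k'w\nabla\psi_w.$$

Using $\sum_w\pi_w=2$, $w\le C$ and Cauchy–Schwarz,

$$\sum_w\pi_w(w-\tfrac m2)^2\le C\Sigma,\qquad\sum_w\pi_ww^2\psi_w^2\le18C\Sigma,\qquad\sum_w\pi_ww^2(\nabla\psi_w)^2\le32CD.$$

Set $c_\sigma^k=\frac m2(\sigma\nabla A_k+s_k\nabla B_k)$ and $c_\sigma=\sum_kc_\sigma^k$. Since $(\sigma\nabla A_k+s_k\nabla B_k)^2\le2\omega_k^2$, identity (11) gives

$$\sum_w\pi_w(b_w^k-c_{\sigma_w}^k)^2\le60C\Sigma\omega_k^2+96CB_k'D\le120CG^k.$$

Cauchy–Schwarz over the scales yields

$$\sum_w\pi_w(b_w-c_{\sigma_w})^2\le120CKG.\tag{12}$$

Since $m\le2C$, we also have

$$c_\sigma^2\le Cm\Big(\sum_ks_k^{-1}\Big)\Big(\sum_ks_k\omega_k^2\Big)\le4C2^KG.$$

Combining the two bounds gives $\sum_w\pi_wb_w^2\le136C2^KG$.

**Exponential weights.** Let $\ell_w=b_w-\lambda b_w^2$. The last bound gives $\sum_w\pi_w\ell_w\ge3G/4$. Since $|\lambda b_w|\le1/75$, the map $b\mapsto b-\lambda b^2$ is $1.03$-Lipschitz on the relevant range. So (12) implies

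$$\operatorname{Var}_{\pi^+}\ell+\operatorname{Var}_{\pi^-}\ell\le130CKG.$$

Each loss is within $33CK\le1/\eta$ of its group mean. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\sum_\pm-\frac1\eta\log\sum_w\pi_w^\pm e^{-\eta\ell_w}\ \ge\ \frac34G-130\eta CKG\ \ge\ \frac G2.$$

Summed over time, the term for each group telescopes to $-\eta^{-1}\log\big(|\mathcal W^\pm|^{-1}\sum_{w\in\mathcal W^\pm}e^{-\eta S_w}\big)$. This is at most $S^\pm+\eta^{-1}\log M$, which proves (4).

Finally, $e^{\lambda\ell_{\tau^*}}\le1+\lambda b_{\tau^*}$. The critics are determined by the past, so $b_{\tau^*}$ has conditional mean zero by (1). Hence $\mathbb Ee^{\lambda S_{\tau^*}}\le1$, and Markov's inequality finishes the proof. ∎

## B Proof of Theorem 4

### B.1 The expected gain of a duel

**Lemma 6.** *Assume (P). Suppose every $w\in\mathcal W^+\cup\mathcal W^-$ satisfies*

$$\mathbb Ew\le2,\qquad\mathbb E\Delta(w,\tau^*)\le\kappa,\qquad\Gamma\,\mathbb E_\mu(\nabla\phi(w,\tau^*))^2\le\kappa.$$

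*Then, for all $\pi^\pm$ and a universal constant $c_1$,*

$$\min\{\mathbb Ed_+,\mathbb Ed_-\}\le4\cdot2^{-K}+c_1(\Gamma\,\mathbb EG+\kappa).$$

*Proof.* By symmetry, assume $\mu(d>0)\le1/2$. Define

$$\chi=\frac14\sum_w\pi_w(1+\phi(w,\tau^*))\in[0,1],\qquad\bar\Delta=\sum_w\pi_w\Delta(w,\tau^*).$$

Then $\tau^*\chi^2\le m$ and $\mathbb E\bar\Delta\le2\kappa$. Jensen's inequality gives $\Gamma\,\mathbb E_\mu(\nabla\chi)^2\le\kappa$, and (6) gives $\Sigma\le8\bar\Delta$.

The function $u_k=\chi\,(A_k)_+$ vanishes on a set of $\mu$-measure at least $1/2$. It also satisfies $|\nabla u_k|\le\chi|\nabla A_k|+|\nabla\chi|$. Hence

$$\mathbb E_\mu u_k^2\le2\operatorname{Var}_\mu u_k\le4\Gamma\,\mathbb E[m(\nabla A_k)^2]+4\kappa.$$

By Lemma 3, $U=\tau^*\sum_ks_ku_k^2$ has $\mathbb EU\le8\Gamma\,\mathbb EG+4\kappa$. Since $\mathbb Em\le4$, it remains to prove the pointwise bound

$$d_+\le2^{-K}m+8\bar\Delta+640U.$$

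Recall that $d\le m$. The bound is immediate if $d\le2^{-K}m$ or $d\le\Sigma$. Otherwise there are three cases.

- If $m>4\tau^*$, convexity gives $\bar\Delta\ge\Delta(m,2\tau^*)\ge m/6$.
- If $m\le4\tau^*$ and $\chi<1/4$, Jensen's inequality gives $\bar\Delta\ge2\tau^*(1-2\chi)^2\ge m/8$.
- If $m\le4\tau^*$ and $\chi\ge1/4$, choose $k\in\{1,\dots,K\}$ with $s_km<d\le2s_km$. Then $s_km+\Sigma\le2d$, so $A_k^2\ge1/5$. Hence $U\ge s_km/320\ge d/640$. ∎

### B.2 Completing the proof

Work on the event of Appendix A.2.

**Part 1.** We may assume $\epsilon\le1$. Apply Bernstein's inequality to the two variables $\tau^*$ and $\tau^*R$. Except with probability $\delta/4$,

$$|\hat{\mathbb E}\tau^*-1|\le\epsilon/10,\qquad|\hat{\mathbb E}[\tau^*R]-\rho|\le\epsilon/10.$$

So $\tau^*$ is retained. Condition on the first two parts of the data. By Lemma 2, all retained candidates satisfy the hypotheses of Lemma 6 with $\kappa\lesssim\Gamma a$.

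For retained $w,v$, inequality (6) gives $\mathbb E(w-v)^2\lesssim C\Gamma a$. By (7), the averages of $(w-v)R$ and $(w-v)(1-R)$ have error $O(\Gamma a)$, which is at most $\epsilon/4$ for large $c_0$. In a duel with gap $g$, every $w\in\mathcal W^+$ and $v\in\mathcal W^-$ satisfy

$$\hat{\mathbb E}[(w-v)R]\ge g,\qquad\hat{\mathbb E}[(v-w)(1-R)]\ge g-\epsilon/5.$$

Both population means are therefore at least $g/2$. Averaging over $\pi^+\otimes\pi^-$ gives $\mathbb Ed_+,\mathbb Ed_-\ge g/2$ for all weights.

We have $4\cdot2^{-K}\le g/8$, and $c_1\kappa\le g/8$ for large $c_0$. By Lemma 6, every $G_t$ has conditional mean at least $\bar G=g/(4c_1\Gamma)$. Since $0\le G_t\le32CK$, the Chernoff bound for adapted variables gives

$$\mathbb P\Big(\sum_tG_t\le n\bar G/2\Big)\le\exp\big(-n\bar G/(256CK)\big).$$

Next, $\epsilon\le g\le2$ and $K\lesssim\log(2e/g)$. The second term of (5) thus ensures $1200CK\log M\le n\bar G/8$. Outside the event just bounded, (4) gives $S^++S^-\ge n\bar G/8$. The group containing $\tau^*$ then wins unless $S_{\tau^*}\ge n\bar G/16$, which has probability at most $e^{-\lambda n\bar G/16}$.

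Since $K\le2^K\le64/g$, the cell of $\tau^*$ loses this duel with probability at most

$$2\exp\big(-c_2ng^2/(\Gamma C)\big)$$

for a universal $c_2>0$. For each $g\in\{\epsilon,2\epsilon,\dots\}$ it has at most two opponents. By the first term of (5), these probabilities sum to at most $\delta/4$. If this cell wins all its duels, any undefeated cell equals it or is adjacent to it. Hence $|\hat\rho-\rho|\le3\epsilon$.

**Part 2.** By Lemma 2, $\hat\Gamma(\hat\tau)\le\hat\Gamma(\tau^*)\le600\Gamma$. Therefore

$$\mathbb E|\hat\tau-\tau^*|\le\sqrt{\mathbb E(\hat\tau+\tau^*)\,\mathbb E\Delta(\hat\tau,\tau^*)}\lesssim\sqrt{\Gamma a}.$$

**Part 3.** Center $h$ so that $|h|\le H/2$, and let $u=w/\tau^*$. By stationarity,

$$\mathbb E[w(r-\rho)]=\mathbb E_\mu[u\nabla h]=-\mathbb E_\mu[h'\nabla u].$$

By Cauchy–Schwarz and Lemma 2, the absolute value is at most $H\sqrt{\mathbb Ew\cdot180\Lambda a}$. Also $|\mathbb Ew-1|+|\hat{\mathbb E}[wR]-\mathbb E[wr]|\lesssim\sqrt a$. ∎

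## C Lower Bounds in Theorem 5

Apart from the problem parameters, notation is local to this appendix. In each construction, $\mathcal W$ consists of the ratios of all the hypotheses.

We specify a finite chain on $Y$ by a *flow* $Q$, a nonnegative matrix whose row and column sums agree at each state. The row sum $Q(y)$ is the *mass* of $y$, and $Z$ is the total mass. The kernel is $Q(y,y')/Q(y)$ and the stationary distribution is $Q(y)/Z$. A *lift* is an irreducible finite chain with a map onto $Y$ that carries its normalized flow to $Q/Z$.

### C.1 Hiding a lift

**Lemma 7.** *Consider finitely many chains on $Y$, with stationary distributions $\bar\mu_\theta$, each having a lift with rational transition probabilities. Fix a positive distribution $\bar p$, a reward on $Y$, and $N$. For arbitrarily large $n_0$, there are random chains $P_\theta$ on $Y\times[n_0]$ with the following properties under $p=\bar p\otimes\mathrm{Unif}$.*

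1. *Every realization is irreducible, has ratio $\bar\mu_\theta/\bar p$, and has the mixing time and bias span of the lift.*
2. *The data law, averaged over realizations, is within $o(1)$ in total variation of $N$ transitions of the original chain from $\bar p$, with independent uniform labels attached.*

*Proof.* Partition each set $\{y\}\times[n_0]$ uniformly at random into cells, one for each lifted state above $y$. Give the cells sizes proportional to the stationary masses, which is possible for suitable $n_0$. From a point in a cell, take one step of the lift and choose a uniform point of the resulting cell. After any positive number of steps, the state is uniform given its cell. This proves the first claim.

The projected pairs $(y,y')$ have the required law. Given them, all $2N$ sampled points are distinct with probability $1-o(1)$. Given distinctness, permutation symmetry makes the labels uniform among distinct choices. Independent uniform labels have the same two properties. ∎

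It therefore suffices to prove lower bounds on $Y$, allowing randomized estimators, and to verify (M) or the span bound for a lift. Averaging a ratio estimate over the labels cannot increase its loss.

### C.2 Star chains

A *star* has a hub $o$ of mass $\Omega$ and arms $e$ with sites $(e,1),\dots,(e,L)$. Arm $e$ has parameters $\beta_e\in[1/2,1]$ and $j_e\ge0$. Put

$$d_k^e=\beta_e^{k-1}+j_e(1+\beta_e+\dots+\beta_e^{k-1}).$$

Site $(e,k)$ sends flow $d_k^e$ down and flow $\beta_ed_k^e$ up. At $k=1$, down leads to the hub. At the tip $k=L$, up is a self-loop.

The hub sends flow $1$ to each $(e,1)$. It sends flow $J=\sum_ej_e$ through two layers of *routers*, specified in C.4, which deliver $j_e$ to the tip of arm $e$. Its remaining flow is a self-loop. The flow is balanced because $d_1^e=1+j_e$ and $d_{k+1}^e=\beta_ed_k^e+j_e$.

**Lemma 8.** *Suppose $\Omega$ is at least $64L$ times the number of arms. Suppose also that either $J=0$, or all $\beta_e=1$ and $J\le1/(8L)$. Then the star has a lift with mixing time at most $4L$.*

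*Proof.* Attach to each site the direction of the next move, chosen on arrival as follows.

- On arrival from below or from a router, choose up with probability $\beta_e$.
- On arrival at $(e,k)$ from above, choose up with probability $\beta_ej_e/d_{k+1}^e$.
- After the loop at the tip, choose down.

The flow into the upward copy of $(e,k)$ is $\beta_ed_k^e$, and the remaining flow $d_k^e$ enters the downward copy. Every state has positive mass and leads to the hub, so this is a lift.

From any state, the chain reaches the hub within $4L$ steps unless it turns while descending. This has probability at most $LJ\le1/8$. The hub's exit probability is at most $1/(32L)$. So at time $4L$ the chain is at the hub with probability at least $3/4$, from every start and hence also in stationarity. The total variation distance is at most $1/4$. ∎

### C.3 The ratio and the leading value term

Let $L=\lfloor T/4\rfloor$ and $m=\lfloor\log_2M\rfloor$. Take $2m$ arms $(i,\pm)$, no routers, and $\Omega=128mL$. Under $\theta\in\{\pm1\}^m$, arm $(i,\theta_i)$ has $\beta=1$ and its partner has $\beta=1-\varepsilon/L$, where $\varepsilon\le1/2$.

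The total mass $Z\in[128mL,132mL]$ does not depend on $\theta$. The masses of partner arms differ by at least

$$\sum_{k=1}^L\big(1-(1-\varepsilon/L)^k\big)\ge\varepsilon L/4.$$

Give every arm site $\bar p$-mass $2/(CZ)$, and give the rest to the hub. All ratios are then at most $C$.

Changing $\theta_i$ changes the upward probability at $2L$ sites by at most $\varepsilon/(3L)$, within the interval $[1/3,1/2]$. The KL divergence between the two data laws is therefore at most $N\varepsilon^2/(64CmL^2)$. Choose a rational $\varepsilon\asymp\min\{1,L\sqrt{Cm/N}\}$ that makes this at most $1/64$.

By Pinsker's inequality, under a uniform prior every estimate of $\theta_i$ errs with probability at least $7/16$. So at least $m/4$ coordinates are wrong with probability at least $1/4$. Decode a ratio estimate by choosing, on each pair of arms, the nearer option in $L^1(\bar p)$. Each wrong coordinate costs at least $\varepsilon/(528m)$. By Lemmas 7 and 8, $\mathfrak E_{\rm ratio}\gtrsim\sqrt{z_T}$ under (M).

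Now take $m=1$ and let the reward be the indicator of one arm. The two values differ by at least $\varepsilon/528$, so $\mathfrak E_{\rm val}\gtrsim\min\{1,T\sqrt{C/N}\}$.

Taking $T=\lfloor\sqrt{\Gamma/7}\rfloor$ and using Lemma 1 transfers both bounds to (P).

### C.4 Routers

From now on there are two arms $e=\pm1$ with a common $\beta$. Let $m=\lfloor M/2\rfloor$ and $\zeta\in(0,1/3]$. The hypotheses are $\theta=(i,\sigma)\in[m]\times\{\pm1\}$. The routers are $b\in\{\pm1\}^m$ and $(b,s)$ with $s=\pm1$.

- The hub sends flow $J2^{-m}$ to each $b$.
- Router $b$ moves to $(b,b_i)$ with probability $1-\zeta$, and otherwise to $(b,-b_i)$.
- Router $(b,s)$ moves to the tip of arm $\sigma sb_i$.

Thus $j_\sigma=(1-\zeta)J$ and $j_{-\sigma}=\zeta J$. The total mass does not depend on $\theta$, and

$$\mathrm{gap}:=\bar\mu_\theta(\text{arm }\sigma)-\bar\mu_\theta(\text{arm }{-\sigma})\ge\frac J{3Z}\sum_{k=1}^L(1+\beta+\dots+\beta^{k-1}).\tag{13}$$

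Let $\bar\mu_\circ$ be the stationary distribution of the reference chain in which both router layers toss fair coins. Then $\bar\mu_\theta\le2\bar\mu_\circ$. Set $\bar p=\frac2C\bar\mu_\circ+(1-\frac2C)\delta_o$, so that all ratios are at most $C$.

**Lemma 9.** *Suppose the chain takes a step with probability $\upsilon\le1$ and otherwise stays in place. If*

$$\upsilon J/Z\le C\log M/(32N),$$

*then under a uniform prior every estimate of $\sigma$ errs with probability at least $1/4$.*

*Proof.* Relative to the reference chain, one transition has likelihood ratio $1+\xi_{i,\sigma}$. Here $\xi_{i,\sigma}=(1-2\zeta)sb_i$ on $b\to(b,s)$, it equals $e\sigma sb_i$ on $(b,s)\to(e,L)$, and it vanishes elsewhere. These transitions have total probability $q=4\upsilon J/(CZ)$.

Under the reference law $b$ is uniform. So for fixed $\sigma$, the variables $\xi_{i,\sigma}$ are orthogonal, with mean zero and second moment at most $q$. The mixture over $i$ of the $N$-sample laws has $\chi^2$-divergence at most $(e^{Nq}-1)/m$ from the reference. This is at most $1/4$, because $Nq\le\frac18\log M\le\log(1+m/4)$. Each of the two mixtures is thus within $1/4$ of the reference in total variation, and they are within $1/2$ of each other. ∎

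Unless stated otherwise, $\upsilon=1$.

### C.5 The second-order terms

Let the reward be the indicator of arm $+1$. The values for the two signs differ by $\mathrm{gap}$.

**Under (M).** Take $L=\lfloor T/4\rfloor$, $\beta=1$, $\zeta=1/3$ and $\Omega=128L$. Take a rational $J$ between one half and one times $\min\{1/(8L),LC\log M/N\}$. Then $128L\le Z\le134L$, and Lemmas 7–9 apply. By (13), $\mathrm{gap}\gtrsim JL\asymp z_T$. This completes part (b).

**A spanning tree.** For the remaining constructions, give each $y\ne o$ a parent $y^\downarrow$. An arm site points down, router $b$ points to $(b,b_i)$, and router $(b,s)$ points to its successor. Let $Y_y$ consist of $y$ and its descendants, and put $Q_y=Q(y,y^\downarrow)$. For every router, $Q(Y_y)\le3Q_y$.

**Under (P).** Take $\beta=1/2$, $\zeta=1/3$, $\Omega=3$ and $J=2^{-L}$. Then $2^{1-k}\le d_k^e\le2^{2-k}$ and $3\le Z\le16$. For an arm site $y=(e,k)$,

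$$Q(Y_y)\le\tfrac32\,2^{3-k}+2J\le7Q_y.$$

For any $f$, put $u=(f-f(o))^2$. Summing increments along the tree gives

$$\mathbb E_{\bar\mu_\theta}u\le7\,\mathbb E_{\bar\mu_\theta}|\nabla u|\le14\sqrt{\mathbb E_{\bar\mu_\theta}u\ \mathbb E_{\bar\mu_\theta}(\nabla f)^2}.$$

So (P) holds with constant $196$. Slowing the chain with $\upsilon=196/\Gamma$ gives constant $\Gamma$, and no lift is needed.

With $L=\lceil\log_2(2100/z)\rceil$, Lemma 9 applies. By (13), $\mathrm{gap}\ge L2^{-L}/48\gtrsim z\log(e/z)$. This completes part (a).

### C.6 The bias-span bound

We may assume that $H$ is an integer. Let $\bar r:Y\to[0.45,0.55]$ be nonconstant, with stationary mean $\bar\rho$. Define the *three-phase chain*

$$(y,0)\to(y,1,B)\to(y,2)\to(y',0),$$

where $B\sim\mathrm{Bernoulli}(\bar r(y))$ and $y\to y'$ is a step of the original chain. The reward is $B$ in phase 1 and zero otherwise. It is a known function of the state, and its stationary mean is $\bar\rho/3$.

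**Lemma 10.** *Let $X_y=\sum_{v\in Y_y}Q(v)(\bar r(v)-\bar\rho)$. If $|X_y|\le HQ_y/8$ for all $y\ne o$, the three-phase chain has a lift with bias span at most $H$.*

*Proof.* Set $u(y,y^\downarrow)=-4X_y/(HQ_y)$, and $u=0$ on all other edges. Then $|u|\le1/2$. Let $u_{\rm in}(y)$ and $u_{\rm out}(y)$ be the flow-weighted means of $u$ over the edges entering and leaving $y$. By construction,

$$\tfrac H4\big(u_{\rm in}(y)-u_{\rm out}(y)\big)=\bar r(y)-\bar\rho.\tag{14}$$

Attach a hidden sign $s$ to the state. On leaving phase 0, replace $s$ by $s'$ as follows. If $u_{\rm in}\ge u_{\rm out}$, flip $+1$ with probability $(u_{\rm in}-u_{\rm out})/(1+u_{\rm in})$. Otherwise flip $-1$ with probability $(u_{\rm out}-u_{\rm in})/(1-u_{\rm in})$. This turns a sign of mean $u_{\rm in}$ into one of mean $u_{\rm out}$.

At the same step, independently given $(y,s)$, draw $B$ with mean

$$\bar\rho+\tfrac H4\big(s-\mathbb E[s'\mid y,s]\big).$$

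The second term is at most $4|\bar r(y)-\bar\rho|\le0.4$ in absolute value, so this is a probability. On leaving phase 2, keep $s'$ and choose $y'$ with probability proportional to $Q(y,y')(1+s'u(y,y'))$.

Consider the law that gives the phases equal weight, draws $y$ from $Q(y)/Z$, and has sign mean $u_{\rm in}(y)$ in phase 0 and the induced distribution in the other phases. The flow from $(y,2)$ to $(y',0)$ with sign $s'$ is proportional to $Q(y,y')(1+s'u(y,y'))/2$. Summing over $y$ shows that this law is stationary. Summing over $s'$ recovers $Q$. By (14), $B$ has mean $\bar r(y)$ given $y$. Every edge is available with either sign, and both flips occur because $\bar r$ is nonconstant. So the chain is irreducible and is a lift.

Finally, take $h$ to be $H/4$ times the current sign, plus $0$, $B-2\bar\rho/3$ or $-\bar\rho/3$ in phases 0, 1 and 2 respectively. Substitution verifies the Poisson equation. The span of $h$ is at most $H/2+1\le H$. ∎

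Let $\ell=\lfloor\Lambda\rfloor$, and let $D$ be the least even integer with $D\ge8\sqrt{N/(\ell C\log M)}$. Use the star with routers and

$$\beta=1-\frac1D,\quad J=\frac1D,\quad L=\frac{\ell D}2,\quad\zeta=\frac1{1+2^\ell},\quad\Omega=3.$$

The ratios of any two hypotheses differ by a factor of at most $(1-\zeta)/\zeta=2^\ell\le e^\Lambda$. We have $d_k^\sigma\ge2/3$ and $L\le Z\le10L$. Hence $J/Z\le2/(\ell D^2)$, and Lemma 9 applies. For $k\ge L/2$ we have $1-\beta^k\ge1-e^{-1/4}\ge1/5$, so (13) gives $\mathrm{gap}\ge1/300$.

Set $\bar r=\frac12+e\varepsilon$ on arm $e$ and $\bar r=\frac12$ elsewhere, where

$$\varepsilon=\min\{1/20,\ H/(144D)\}.$$

Then $|\bar r-\bar\rho|\le2\varepsilon$. We claim that $|X_y|\le18\varepsilon DQ_y$ for all $y\ne o$.

- For routers, this follows from $Q(Y_y)\le3Q_y$.
- On arm $-\sigma$, we have $\zeta\le2^{-\ell}\le\beta^L$, so $\beta^{k-1}\le d_k^{-\sigma}\le2\beta^{k-1}$. Therefore $Q(Y_y)\le4D\beta^{k-1}+\zeta J\le5DQ_y$.
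- The function $\sigma(\bar r-\bar\rho)$ has mean zero and is positive exactly on arm $\sigma$. The mass outside that arm is at most $4D+3+2J\le6D$. So every $|X_y|$ is at most $12\varepsilon D$, and on arm $\sigma$ we have $Q_y\ge2/3$.

Lemma 10 now applies, with rational transition probabilities. Extend $\bar p$ to the three-phase chain using equal phase weights and $B\sim\mathrm{Bernoulli}(\bar r(y))$. This leaves the ratios unchanged. Only transitions from phase 2 depend on $\theta$, so the new data can be simulated from the original data and the conclusion of Lemma 9 still holds.

The values for $\sigma=\pm1$ differ by $\frac23\varepsilon\cdot\mathrm{gap}$. Since $D\le2+8\sqrt{N/(\ell C\log M)}$, Lemma 7 gives

$$\mathfrak E_{\rm val}\gtrsim\varepsilon\gtrsim\min\{1,H\sqrt{\Lambda C\log M/N}\}.$$

This completes part (c) and the proof of Theorem 5. ∎
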